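# Which Directed Graphs Force Zero Mutual Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal model with feedback suggests a factorization in which a joint distribution equals the product of its own conditionals along a graph with cycles. Everett and Fischer proved that when the graph is a single cycle, this forces the multivariate mutual information to vanish. They left open the case of multiple cycles, overlapping cycles, and variables outside the cycles. We settle the question for every finite directed graph. First, we extend their two-variable independence theorem to a class of graphs with arbitrarily many overlapping cycles. Second, we characterize exactly the graphs that force zero mutual information, by a criterion that can be checked in polynomial time. Lastly, we show that among connected graphs without two-cycles, the directed cycle is the only such graph, even when only strictly positive distributions are allowed.

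## 1 Introduction

### 1.1 Motivation for Studying Cyclic Factorizations

To learn a causal structure from observations, we need to know what constraints the structure puts on the data. In a directed acyclic graph, any choice of mechanisms multiplies to a joint distribution, and the mechanisms are the conditionals of that distribution. Once the graph has a cycle, this becomes a nonlinear condition, and its consequences are much less clear.

Everett & Fischer (2020) found one such consequence: on a single directed cycle, the mutual information of all the variables is zero. Real feedback systems are rarely a single cycle, so it matters how far this phenomenon extends.

### 1.2 Cycles in Graphical Models

Matúš & Strohmeier (1998) compared four notions of factorization over arbitrary directed graphs and described their relations on circuits. Baier et al. (2022) studied distributions consistent with the conditional probability tables of a cyclic network. Richardson et al. (2024) related cycles to multivariate mutual information under a different semantics, based on independent noise variables. Johnson & Semnani (2025) extended characteristic imsets to cyclic graphs. Their imsets count what we call the heads of a set.

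For undirected models, the atoms of the information measure that are forced to vanish are those indexed by disconnected vertex sets (see Yeung et al., 2016). On an undirected cycle, only the atom shared by all the variables can be negative (Ke & Chen, 2026). That atom is the quantity studied here.

Separation arguments need care in the presence of feedback: Neal (2000) showed that d-separation can fail for discrete feedback models. We use only the undirected *global Markov property*. If a distribution is a product of functions of cliques of an undirected graph, then separation in that graph implies conditional independence. This requires no positivity (Lauritzen, 1996, Proposition 3.8).

### 1.3 Cycles and Mutual Information

The closest work is that of Everett & Fischer (2020). They proved that factorization over a two-cycle implies independence, and that factorization over an $n$-cycle implies zero mutual information. They proposed general directed graphs as future work, and we know of no later solution.

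We give a necessary and sufficient condition for all directed graphs. Besides disconnected graphs and single cycles, exactly one further class forces zero mutual information. On every other graph, we construct a factorizing distribution whose mutual information is nonzero.

## 2 Results

Let $G$ be a directed graph without loops on a set $V$ of $n\ge2$ vertices. Write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its *family*. A pair with edges in both directions is *two-way*, and counts as a directed cycle of length two. All other edges are *one-way*. The words adjacent, clique, connected and separates refer to the *skeleton*, the underlying undirected graph.

A distribution $p$ on a product of finite alphabets *factorizes over $G$* if
$$p(x)=\prod_{v\in V}\kappa_v(x_v\mid x_{\mathrm{pa}(v)})\quad\text{for all }x,\tag{1}$$
where each $\kappa_v$ is a version of the conditional distribution under $p$. That is, $\kappa_v$ is a probability kernel that equals $p(x_v\mid x_{\mathrm{pa}(v)})$ whenever $p(x_{\mathrm{pa}(v)})>0$. Configurations and individual symbols may have probability zero. Taking expected logarithms in (1) gives
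$$H(X_V)=\sum_v H(X_v\mid X_{\mathrm{pa}(v)}).\tag{2}$$

The *mutual information* $I(X_1;\dots;X_n)$, also called co-information, is
$$I(p)=\sum_{A\subseteq V}(-1)^{|A|+1}H(X_A)=\mathbb E\,i(X),\qquad i(x)=\sum_{A\subseteq V}(-1)^{|A|}\log p(x_A).$$

A vertex $v\in S$ is a *head* of the set $S$ if $S\subseteq\mathrm{fa}(v)$. We call a directed graph *decomposable* if

- every family is a clique,
- every nonempty clique has a head, and
- the skeleton is chordal, meaning that it has no chordless cycle of length at least four.

These conditions pass to induced subgraphs, and the empty graph satisfies them.

The *core* of $G$ is the subgraph induced on the vertices that lie on a directed cycle or have a directed path to one. Parents of core vertices are in the core. The remaining vertices can be listed after the core so that each follows its parents.

**Theorem 1.** *Suppose that the core of $G$ is decomposable and that $p$ factorizes over $G$. If $V=U\sqcup W$ and no one-way edge joins $U$ and $W$, then $X_U$ and $X_W$ are independent.*

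*Proof.* Summing out the non-core variables in reverse order shows that the core marginal factorizes over the core. Edges into non-core vertices are one-way, so the family of each such vertex lies in $U$ or in $W$. It therefore suffices to treat the case where $G$ itself is decomposable.

Given a value of $X_W$, the distribution of $X_U$ is a product of functions of cliques of the decomposable graph $G[U]$. Applying Lemma 1 of Appendix A to it and averaging gives
$$H(X_U\mid X_W)\ge\sum_{u\in U}H(X_u\mid X_{\mathrm{pa}(u)\cup W}).$$

We claim that $\mathrm{pa}(u)$ separates $u$ from $W\setminus\mathrm{pa}(u)$. Otherwise take a shortest path $u=y_0,y_1,\dots,y_\ell\in W$ avoiding $\mathrm{pa}(u)$. Its first edge is a one-way edge $u\to y_1$. If $y_{j-1}\to y_j$, then $y_{j+1}$ is not a parent of $y_j$, because it is not adjacent to $y_{j-1}$. Hence every edge of the path is one-way, and the path cannot leave $U$. This proves the claim.

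The global Markov property now gives $H(X_U\mid X_W)\ge\sum_{u\in U}H(X_u\mid X_{\mathrm{pa}(u)})$. Add the same inequality with $U$ and $W$ exchanged, and use (2):
$$H(X_U\mid X_W)+H(X_W\mid X_U)\ge H(X_V).$$
This says that $I(X_U;X_W)\le0$. ∎

The two-cycle theorem of Everett and Fischer is the smallest case with a cycle. For a larger one, take $1\to2$ and $3\to4$, and make all four pairs between $\{1,2\}$ and $\{3,4\}$ two-way. Then $(X_1,X_2)$ must be independent of $(X_3,X_4)$.

**Theorem 2.** *Every distribution that factorizes over $G$ has zero mutual information if and only if one of the following holds:*

1. *$G$ is disconnected;*
2. *$G$ is a directed cycle;*
3. *the core of $G$ is decomposable, and the one-way edges do not connect $V$.*

*In these cases $i(x)=0$ whenever $p(x)>0$. In all other cases $|I(p)|$ is unbounded over the factorizing distributions.*

Appendix A contains the complete argument, which we outline here.

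*Proof sketch.* In cases 1 and 3 the variables split into two independent groups. In case 2 the alternating sum $i(x)$ collapses to the logarithm of the ratio of the two sides of (1).

For the converse, suppose first that the core is decomposable and the one-way edges connect $V$. Factorization over the core then follows from one conditional independence for each two-way or non-adjacent pair. We solve these constraints among Gaussian distributions and move the solution to a finite field. There it yields a connected matroid, and hence nonzero mutual information.

If the core is not decomposable, we allow the product in (1) to equal $Zp$ for a constant $Z$. Under independent products, the constants multiply and the mutual informations add. We build three distributions with rational constants: one with $I\ne0$, one with $Z<1$, and one with $I=0$ and any prescribed rational $Z\ge1$. A suitable product has $Z=1$ and $I\neq0$. ∎

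The criterion can be checked in polynomial time. Chordality can be tested, and the at most $n$ maximal cliques of a chordal graph listed, by standard algorithms. All nonempty subsets of a clique have heads exactly when repeatedly removing a head empties the clique.

Zero probabilities cannot always be avoided in Theorem 2. Take $1\rightleftarrows2$, $2\to3$, and the cycle $3\to4\to5\to3$. None of the three cases applies. If $p$ is strictly positive and factorizes, summing out $x_3,x_4,x_5$ gives $p(x_1)=p(x_1\mid x_2)c(x_2)$ for some function $c$. Summing over $x_1$ gives $c=1$, so $X_1$ is independent of the other variables and $I(p)=0$. Our last theorem shows that this gap requires a two-cycle.

**Theorem 3.** *Let $G$ be connected, have no two-way pair, and not be a directed cycle. Then some strictly positive distribution factorizes over $G$ and has nonzero mutual information.*

The complete argument is in Appendix B.

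*Proof sketch.* We cover $V$ by a tree-like system of sets that have heads, and place a noisy parity check on each set. Hiding a vertex merges the checks at that vertex into one longer check. Merging all the checks produces nonzero mutual information. Factorization holds provided that the support of a merged check never has a head. An extremal argument finds a system with this property unless $G$ is a directed cycle. ∎

## 3 Future Work

Theorem 2 covers all directed graphs, but it places no bound on the alphabets and allows zero probabilities. We have not determined the answer for a fixed alphabet size. For strictly positive distributions, Theorems 1 and 3 and Lemma 4 leave open only connected graphs that have both a two-way pair and a non-decomposable core. It would also be useful to classify the conditional mutual informations that a graph forces to vanish.

## 4 Conclusion

Whether a directed graph forces zero mutual information can be read from the graph. When it does, either the variables split into two independent groups or the graph is a single directed cycle.

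For causal learning, this means that feedback alone does not force mutual information to vanish. Adding one chord between non-adjacent vertices of a cycle already removes the constraint. So does attaching one new variable by a single edge to a cycle of length at least three.

## A Proof of Theorem 2

Lemmas 1 and 2 serve the sufficiency direction, and Lemmas 3–6 provide the counterexamples.

For a set function $h$ with $h(\emptyset)=0$, define
$$h(v\mid C)=h(C\cup v)-h(C),\qquad \Delta(u,v\mid C)=h(u\mid C)-h(u\mid C\cup v),$$
$$\Phi_G(h)=h(V)-\sum_v h(v\mid\mathrm{pa}(v)).$$
The quantity $\Delta$ is symmetric in $u$ and $v$. When $h$ is entropy, it is a conditional mutual information. The first lemma is a decomposition into elementary imsets in the sense of Studený (2005).

**Lemma 1.** *Let $G$ be a decomposable graph of any size. There are sets $C_{uv}\subseteq V\setminus\{u,v\}$ such that, for every $h$,*
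$$\Phi_G(h)=\sum_{\{u,v\}\text{ two-way}}\Delta(u,v\mid C_{uv})-\sum_{\{u,v\}\text{ non-adjacent}}\Delta(u,v\mid C_{uv}),$$
*and $C_{uv}$ separates $u$ from $v$ when they are non-adjacent. Consequently, $H(X_V)\ge\sum_vH(X_v\mid X_{\mathrm{pa}(v)})$ for every distribution that is a product of functions of cliques.*

*Proof.* We use induction on the number of vertices plus edges. The empty graph is trivial.

If deleting one edge $u\to v$ of a two-way pair leaves a decomposable graph $G'$, then $\Phi_G=\Phi_{G'}+\Delta(u,v\mid\mathrm{pa}(v)\setminus u)$ and we are done. Assume that no such deletion is possible.

A nonempty chordal graph has a vertex $a$ that forms a clique $K$ with all its neighbours (Dirac, 1961). Put $K_0=K$. Choose a head $b_j$ of $K_{j-1}$ and put $K_j=K_{j-1}\setminus b_j$, continuing until $b_k=a$.

We claim that there is no edge $b_j\to v$ with $v\in K_j$ and $a\in\mathrm{fa}(v)$. Such an edge would belong to a two-way pair, so deleting it would preserve the skeleton and keep all families cliques. The deletion could only remove $v$ as a head of a set $S\subseteq\mathrm{fa}(v)$ containing $b_j$. But $\mathrm{fa}(v)$ is a clique containing $a$, so $S\subseteq K$. The first of $b_1,\dots,b_j$ that lies in $S$ is then another head of $S$. Thus the deletion would preserve decomposability, which proves the claim.

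Since $a\in K_{j-1}\subseteq\mathrm{fa}(b_j)\subseteq K$, the claim gives $\mathrm{pa}(b_j)=K_j$ for $j\le k$. It also shows that the children of $a$ are exactly $b_1,\dots,b_{k-1}$. By telescoping,
$$\sum_{j\le k}h(b_j\mid K_j)=h(K)-h(K_k)=h(a\mid K\setminus a)+\sum_{j<k}h(b_j\mid K_j\setminus a).$$
Therefore
$$\Phi_G=\Phi_{G-a}-\big[h(a\mid K\setminus a)-h(a\mid V\setminus a)\big].$$
Adding the vertices $v\notin K$ to the conditioning set one at a time writes the bracket as a sum of terms $\Delta(a,v\mid C_{av})$ with $C_{av}\supseteq K\setminus a$. Each such set separates $a$ from $v$. Separations in $G-a$ remain valid in $G$, because a path through $a$ can be shortened to avoid it. This completes the induction.

For the last assertion, let $h$ be entropy. The first sum is nonnegative, and the second vanishes by the global Markov property. ∎

The next lemma is the cycle theorem of Everett & Fischer (2020), in pointwise form.

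**Lemma 2.** *If $G$ is a directed cycle and $p$ factorizes over $G$, then $i(x)=0$ whenever $p(x)>0$.*

*Proof.* Put $h(A)=-\log p(x_A)$, so that $\Phi_G(h)=0$ by (1). For $n=2$, we have $i(x)=\Phi_G(h)$ directly.

For $n\ge3$, put $g(A)=h(V)-h(V\setminus A)$, so that $i(x)=\sum_A(-1)^{n-|A|}g(A)$. If $A\ne V$, the global Markov property gives $g(A)=\sum_Jg(J)$, summed over the maximal arcs $J$ of $A$. A fixed arc $J$ occurs for exactly those $A$ that contain $J$ and avoid its neighbours. Its total coefficient is therefore zero unless $|J|\ge n-2$. Hence
$$i(x)=g(V)-\sum_vg(V\setminus v)+\sum_{u\to v}g(V\setminus\{u,v\})=\Phi_G(h)=0.\qquad∎$$

A collection of sets *connects* $V$ if joining every two vertices that lie in a common set gives a connected graph on $V$. Rows of a matrix connect $V$ if their supports do.

**Lemma 3.** *Let $B$ be a matrix over a finite field $\mathbb F$ with columns indexed by $V$. Suppose that its rows connect $V$ and that no proper subset of them does. Then the uniform distribution on $\ker B$ has nonzero mutual information.*

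*Proof.* We have $H(X_A)=r(A)\log|\mathbb F|$, where $r$ is the rank function of the dual of the column matroid of $B$. For a matroid with at least two elements, $\sum_A(-1)^{|A|}r(A)\ne0$ exactly when the matroid is connected (Crapo, 1967). Duality preserves connectivity, so it suffices to show that the column matroid is connected.

Let $\Gamma$ be the bipartite graph joining each row to the columns in its support. It is connected, and by minimality $\Gamma-k$ is disconnected for every row $k$. Write $\langle Q\rangle$ for the span of the columns in $Q$, and $e_k$ for the coordinate vector of row $k$.

We first show that $e_k\in\langle Q\rangle$ for every row $k$ and every component $Q$ of $\Gamma-k$, by induction on $|Q|$. For each row $j\in Q$, a component of $\Gamma-j$ that avoids $k$ lies in $Q\setminus j$. Thus $e_j\in\langle Q\rangle$. Some column in $Q$ has a nonzero entry in row $k$, and all its other nonzero entries are in rows of $Q$. Hence $e_k\in\langle Q\rangle$.

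Now suppose that $V=U\sqcup W$ and $\langle U\rangle\cap\langle W\rangle=0$. For two components $Q_1,Q_2$ of $\Gamma-k$, write $e_k=u_t+w_t$ with $u_t\in\langle Q_t\cap U\rangle$ and $w_t\in\langle Q_t\cap W\rangle$. Then $u_1=u_2$, so this vector is supported on row $k$ alone. It follows that $e_k$ lies in $\langle U\rangle$ or in $\langle W\rangle$. These two spaces are therefore complementary coordinate subspaces, and no row meets both $U$ and $W$. Since the rows connect $V$, one of $U,W$ is empty. ∎

**Lemma 4.** *If the core of $G$ is decomposable and the one-way edges connect $V$, then some strictly positive distribution factorizes over $G$ and has $I\ne0$.*

*Proof.* We first construct an invertible real matrix $B$, indexed by $V\times V$, such that

- (a) $B_{vv}=1$, and $B_{vu}=0$ for $u\notin\mathrm{fa}(v)$;
- (b) $B_{vu}\neq0$ for every one-way edge $u\to v$;
- (c) $(B^{-1})_{uv}=0$ for every edge $u\to v$.

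If the core is nonempty, consider centred Gaussian vectors $Y$ on the core with unit variances, correlations $\rho=(\rho_{uv})$ near zero, and covariance matrix $\Sigma$. Take the sets $C_{uv}$ from Lemma 1 applied to the core, and put $C_{uv}=\emptyset$ for one-way edges. The analytic map
$$F(\rho)_{uv}=\mathrm{Cov}(Y_u,Y_v\mid Y_{C_{uv}})$$
satisfies $F(\rho)=\rho+O(\|\rho\|^2)$. By the inverse function theorem, for small $\varepsilon>0$ we can make $F(\rho)$ equal to $\varepsilon$ on one-way edges and zero on all other pairs. Then $\rho=F(\rho)+O(\varepsilon^2)$.

Let $f$ be the density of $Y$. Apply Lemma 1 with $h(A)=-\log f(y_A)$. Every $\Delta$ term vanishes, so $f(y)=\prod_vf(y_v\mid y_{\mathrm{pa}(v)})$.

Define $B$ on the core by $(BY)_v=Y_v-\mathbb E[Y_v\mid Y_{\mathrm{pa}(v)}]$, and let $\Omega$ be the diagonal matrix of the variances of these residuals. Comparing quadratic forms in the factorization of $f$ gives $\Sigma^{-1}=B^{\mathsf T}\Omega^{-1}B$. Hence $B^{-1}=\Sigma B^{\mathsf T}\Omega^{-1}$, and for $u\in\mathrm{pa}(v)$,
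$$(B^{-1})_{uv}=\mathrm{Cov}\big(Y_u,(BY)_v\big)/\Omega_{vv}=0.$$
On one-way edges, $B_{vu}=-\varepsilon+O(\varepsilon^2)\neq0$.

For each non-core vertex $v$, let row $v$ of $B$ be the indicator of $\mathrm{fa}(v)$. With the core first and every other vertex after its parents, $B$ is block lower triangular. Thus (a)–(c) hold on all of $V$.

We pass to a finite field by the standard specialization argument (cf. Rado, 1957). The entries of $B$ and $B^{-1}$, together with the inverses of the nonzero entries of $B$, generate a finitely generated ring. Its quotient by a maximal ideal is a finite field $\mathbb F$, over which $B$ is invertible and (a)–(c) still hold.

Let $E_v$ be independent variables in $\mathbb F$ with arbitrary laws $q_v$, and put $X=B^{-1}E$. Then $p(x)=\prod_vq_v((Bx)_v)$. By (c), $X_{\mathrm{pa}(v)}$ is independent of $E_v$. By (a), the factor $q_v((Bx)_v)$ is therefore a version of $p(x_v\mid x_{\mathrm{pa}(v)})$. So $p$ factorizes for every choice of the $q_v$.

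By (b), the rows of $B$ connect $V$. Choose a minimal connecting set $R$ of rows. Let $E_v=0$ for $v\in R$, and let $E_v$ be uniform otherwise. Lemma 3 gives $I(p)\ne0$. By continuity, this persists when the $q_v$ are perturbed to be strictly positive. ∎

Say that $p$ *factorizes with constant* $Z>0$ if some versions of its conditionals satisfy $\prod_v\kappa_v=Zp$ everywhere. In that case $\log Z=\Phi_G(H_p)$, where $H_p$ is the entropy function of $p$.

If $X\sim p$ and $X'\sim p'$ are independent, write $p\otimes p'$ for the law of $((X_v,X'_v))_{v\in V}$. Under this operation, constants multiply and mutual informations add.

Call a distribution on the core *regular* if all its marginals, including the full one, are uniform on their supports, and if $p(x)>0$ whenever $p(x_{\mathrm{fa}(v)})>0$ for every core vertex $v$.

**Lemma 5.** *After adding two symbols of probability zero to each alphabet, a regular distribution factorizes over the core with a rational constant. Generating the non-core variables from their parents by arbitrary kernels gives a distribution that factorizes over $G$ with the same constant.*

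*Proof.* Every core vertex has a child in the core. Hence each terminal strongly connected component of the core contains a directed cycle. Choose one cycle in each such component, and mark one of its vertices.

Add the symbols $\star_0,\star_1$. When $p(x_{\mathrm{pa}(v)})=0$, let $\kappa_v$ output $\star_0$, with one exception. If $v$ is on a chosen cycle and its predecessor has value $\star_t$, it outputs $\star_t$ when unmarked and $\star_{1-t}$ when marked.

Suppose that $\prod_v\kappa_v>0$ at $x$. If a vertex carries a new symbol, then so do all its children, and hence so does an entire chosen cycle. This is impossible, since the symbol changes exactly once around that cycle. So no new symbol occurs. All parent configurations then have positive probability, and therefore so do all family configurations. Regularity gives $p(x)>0$.

On the support of $p$, both $p$ and each $\kappa_v$ are positive rational constants. This proves the first statement. For the second, the non-core variables are generated after their parents, so their kernels are versions of their conditionals. ∎

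The next construction uses the convexity idea of Behrend (1946), as applied to graphs by Ruzsa & Szemerédi (1978). We make the marginals uniform by passing to type classes, as in Chan & Yeung (2002).

**Lemma 6.** *If the core is not decomposable, then some regular distribution has constant $Z<1$.*

*Proof.* We work within the core and write $\Phi$ for its functional. We first find a distribution $q$ with rational probabilities such that $\Phi(H_q)<0$ and no other distribution has the same family marginals. Variables that are not mentioned are constant.

*Case 1: some family is not a clique.* Two non-adjacent vertices have a common child. Give them the same fair bit. The marginal on that child's family determines $q$, and $\Phi(H_q)=-\log2$.

*Case 2: some nonempty clique has no head.* Let $S$ be a minimal one. Its size $k$ is at least three, and each of its $(k-1)$-subsets lies in a family. Fix an integer $M>k^k$. Let $k-1$ of the variables in $S$ be independent and uniform on $\{1,\dots,M\}$, and let the last be minus their sum.

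The family marginals determine all second moments on $S$. They therefore force $\mathbb E(\sum_{v\in S}X_v)^2=0$, and then one $(k-1)$-marginal determines $q$.

Any $k-1$ of these variables have entropy $(k-1)\log M$, and any $k-2$ have entropy at most $(k-2)\log M+\log k$. Each $v\in S$ has a non-parent in $S\setminus v$, so $H(X_v\mid X_{\mathrm{pa}(v)})\ge\log(M/k)$. Thus
$$\Phi(H_q)\le k\log k-\log M<0.$$

*Case 3: all families are cliques, and there is a chordless cycle of length $k\ge4$.* Each vertex has at most one parent on this cycle, so the induced subgraph is a directed cycle $0\to1\to\dots\to k-1\to0$. Fix $M>k^k$ and put $X_j=Y+jT$, with $Y,T$ independent and uniform on $\{1,\dots,M\}$.

By Cauchy–Schwarz, the form
$$(k-1)\sum_{j=1}^{k-1}(x_j-x_{j-1})^2-(x_{k-1}-x_0)^2$$
is nonnegative and vanishes exactly on arithmetic progressions. Its expectation depends only on the family marginals. Those marginals therefore force an arithmetic progression, and the law of $(X_0,X_1)$ then determines $q$.

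Any two of these variables have entropy $2\log M$, and each has entropy at most $\log(kM)$. Thus
$$\Phi(H_q)\le2\log M-k\log(M/k)<0.$$

In each case, let $N$ be a multiple of the denominators of $q$. Choose uniformly a sequence of $N$ configurations with empirical distribution $q$, and give vertex $v$ the sequence of its $N$ coordinates. Call the resulting law $p_N$.

By permutation symmetry, the marginal of $p_N$ on a set $A$ is uniform on the sequences with empirical distribution $q_A$. By Stirling's formula, its entropy is $NH_q(A)+O(\log N)$. If a sequence has the correct empirical distribution on every family, then its full empirical distribution is $q$, by uniqueness. So $p_N$ is regular, and
$$\log Z=N\Phi(H_q)+O(\log N)<0$$
for large $N$. ∎

We now repeat the statement of the theorem and assemble its proof.

**Theorem 2.** *Every distribution that factorizes over $G$ has zero mutual information if and only if (1) $G$ is disconnected, (2) $G$ is a directed cycle, or (3) the core is decomposable and the one-way edges do not connect $V$. In these cases $i(x)=0$ whenever $p(x)>0$. In all other cases $|I(p)|$ is unbounded over the factorizing distributions.*

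*Proof.* Case 2 is Lemma 2. In cases 1 and 3, there is a partition $V=U\sqcup W$ into nonempty sets with $X_U$ independent of $X_W$, by (1) and by Theorem 1 respectively. Then $\log p(x_A)$ is a function of $A\cap U$ plus a function of $A\cap W$. Both alternating sums vanish, so $i(x)=0$.

Suppose that none of the cases holds. One factorizing distribution with $I\neq0$ suffices, since its powers under $\otimes$ make $|I|$ unbounded. If the core is decomposable, Lemma 4 provides one. Otherwise we combine three distributions.

*A distribution with nonzero mutual information.* Over $\mathbb F_2$, consider the equations $x_u+x_v=0$ for edges of the core, and $\sum_{u\in\mathrm{fa}(v)}x_u=0$ for non-core vertices $v$. They connect $V$. Keep a minimal connecting subset, and let $p_0$ be uniform on its solutions. By Lemma 3, $I(p_0)\ne0$.

The core marginal of $p_0$ is uniform on a subspace defined by equations within families, so it is regular. Each non-core variable is generated by its equation if that equation was kept, and is a fresh fair bit otherwise. By Lemma 5, $p_0$ factorizes with a rational constant $Z_0$.

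*A distribution with a small constant.* Lemmas 5 and 6, with constant non-core variables, give a distribution $p_1$ on $V$ with a rational constant $Z_1<1$. Choose $j$ so large that
$$Z_0Z_1^j\le1\qquad\text{and}\qquad I(p_0)+jI(p_1)\ne0.$$
The second condition excludes at most one value of $j$. Write $Z_0Z_1^j=a/b$ with positive integers $a\le b$.

*A distribution that corrects the constant.* Let $D$ be the vertex set of a shortest directed cycle. The subgraph induced on $D$ is exactly that cycle, so $D\ne V$. Let $Y$ be uniform on $\mathbb Z_b$, and let $T$ be independent and uniform on an $a$-element subset of $\mathbb Z_b$. Give one vertex of $D$ the value $Y+T$, give the other vertices of $D$ the value $Y$, and make all remaining variables constant. Call this law $p_2$.

Its core marginal is regular, and its constant satisfies
$$\log Z_2=\log(ab)-2\log a=\log(b/a).$$
Since some variable is constant, $I(p_2)=0$.

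The product $p_0\otimes p_1^{\otimes j}\otimes p_2$ has constant $1$ and nonzero mutual information. ∎

## B Proof of Theorem 3

Throughout this appendix, $G$ is connected, has no two-way pair, and is not a directed cycle.

A *star* is a set of at least two vertices that has a head. The head is unique. A *scaffold* is a list of stars that connects $V$; the edges of $G$ form one. A *link* is a vertex lying in at least two stars of the scaffold. A scaffold is *optimal* if it minimizes first the number $m$ of stars, then the number of links, and then the total size of the stars.

In an optimal scaffold, distinct stars have distinct heads, since stars with the same head could be merged. Its vertex–star incidence graph $\Gamma$ is a tree. Indeed, a cycle in $\Gamma$ would enter and leave a star through two vertices. One of them is not the head and could be deleted from the star, which we discard if it becomes a singleton. Every scaffold of $m$ stars whose incidence graph is a tree has the same total size, $n+m-1$.

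A *block* is a subtree $K$ of $\Gamma$ such that

- $K$ contains at least one star, and all vertices of each of its stars;
- at each of its vertices, $K$ contains exactly one or all of the incident stars.

Write $|K|$ for the number of stars in $K$. The *boundary* $\partial K$ consists of the vertices lying in exactly one star of $K$, and it has at least two elements. The other vertices of $K$ are *interior*. A block is *bad* if $|K|\ge2$ and $\partial K$ has a head.

**Lemma 7.** *Suppose that an optimal scaffold has a bad block $K$, and let $v$ be the head of $\partial K$. Then $K=\Gamma$. The stars form a chain $S_1,\dots,S_m$ with links $y_j\in S_j\cap S_{j+1}$, where $v\in S_1$ and $S_j=\{y_{j-1},y_j\}$ for $1<j<m$. Moreover, $G$ has a directed cycle $v\to y_1\to\dots\to y_{m-1}\to z\to v$ with $z\in\partial K$.*

*Proof.* Removing $\partial K$ from $K$ leaves a tree whose leaves are stars. Call these stars terminal. There are at least two.

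If we add the star $\partial K$ to the scaffold, we can delete all terminal stars but one and still connect $V$. If a non-terminal star of $K$ meets $\partial K$, we can delete all of them. By minimality of $m$, there are exactly two terminal stars, and no other star of $K$ meets $\partial K$. Thus $K$ is a chain $S_1,\dots,S_k$ with interior vertices $y_1,\dots,y_{k-1}$ and middle stars $\{y_{j-1},y_j\}$. Number it so that $v\in S_1$.

The vertex $v$ is not the head of $S_1$. Otherwise we could replace $S_k$ by $\partial K$ and merge this with $S_1$. The head of $S_1$ is therefore a child of $v$. Since there are no two-way pairs, it lies outside $\partial K$, so it is $y_1$. Because heads are distinct, $y_j$ is the head of $S_j$ for each $j<k$, and the head $z$ of $S_k$ lies in $\partial K$. This gives the directed cycle.

It remains to show that no $w\in\partial K$ is a link. Suppose that $w$ is one.

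- If $w\in S_k$, replace $S_1$ by $(S_1\setminus y_1)\cup\{w\}$, which has head $v$. Then $y_1$ is no longer a link.
- If $w\in S_1$, replace $S_k$ by $(S_k\setminus y_{k-1})\cup\{v,w\}$, which has head $v$. If $w\ne v$, also delete $v$ from $S_1$. Then $y_{k-1}$ is no longer a link.

Each operation gives a scaffold with $m$ stars and creates no new link, contradicting optimality. Hence $K=\Gamma$ and $k=m$. ∎

**Lemma 8.** *Some optimal scaffold has no bad block.*

*Proof.* Suppose that every optimal scaffold has one. Apply Lemma 7 to one of them, and let $R$ be the set of vertices outside the resulting directed cycle. Then $R\subseteq\mathrm{pa}(v)$, and optimal scaffolds have $m-1$ links.

*Case 1: $R=\emptyset$.* Here $m=n-1$. Since $G$ is not a directed cycle, it has an additional edge, so some vertex has two parents. A star of size three, together with $n-3$ suitable edges, is a scaffold with $n-2$ stars. This contradicts minimality.

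*Case 2: $R\ne\emptyset$ and $m\ge3$.* Take as stars all edges of the directed cycle except $y_{m-2}\to y_{m-1}$, and enlarge $\{z,v\}$ to $\{z,v\}\cup R$. This scaffold has $m$ stars and $m-1$ links, and its incidence graph is a tree, so it is optimal. The enlarged star contains two links and at least three vertices, contradicting Lemma 7.

*Case 3: $R\ne\emptyset$ and $m=2$.* Here $n\ge4$, and $V\setminus y_1$ has a head. Suppose that $V\setminus y$ has a head and that $u$ is adjacent to $y$. The stars $V\setminus y$ and $\{y,u\}$ form an optimal scaffold. Its bad block has boundary $V\setminus u$, so this set has a head too.

By connectivity, all $n$ sets $V\setminus u$ have heads. These heads are distinct, since a common head of two such sets would be a head of $V$ and give $m=1$. Thus every vertex has at least $n-2$ parents. It follows that $n(n-2)\le\binom n2$, so $n\le3$, a contradiction. ∎

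With this scaffold we can construct the distribution.

**Theorem 3.** *Let $G$ be connected, have no two-way pair, and not be a directed cycle. Then some strictly positive distribution factorizes over $G$ and has nonzero mutual information.*

*Proof.* Take the scaffold from Lemma 8. Let $x_v$ be a tuple of signs $x_{v,S}\in\{\pm1\}$, one for each star $S\ni v$. If $v$ is a link, allow only tuples whose product is $+1$. Let $\pi$ be uniform on the product of these alphabets, and define
$$\chi_S(x)=\prod_{v\in S}x_{v,S},\qquad p(x)=\pi(x)\prod_S\Big(1+\tfrac12\chi_S(x)\Big)>0.$$

*Marginals.* Call a block $K$ *visible from* $A\subseteq V$ if its vertices in $A$ are exactly its boundary vertices. Put $\chi_K=\prod_{S\in K}\chi_S$, which depends only on $x_{\partial K}$. We claim that
$$p(x_A)=\pi(x_A)\prod_{K\text{ visible from }A}\big(1+2^{-|K|}\chi_K\big).\tag{3}$$

Expand the product defining $p$ as a sum over sets $J$ of stars, and average over $x_y$ for each $y\notin A$. The term $J$ survives this average, unchanged, exactly when $J$ contains no star at $y$, or $y$ is a link and $J$ contains every star at $y$.

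Group the stars of a surviving set $J$ according to connectivity through vertices outside $A$. Since $\Gamma$ is a tree, each group is a visible block. Conversely, distinct visible blocks share no star, and every union of them survives. This proves (3). Taking $A=\emptyset$ shows that $p$ sums to one.

*Factorization.* Fix $v$. A block that does not contain $v$ is visible from $\mathrm{fa}(v)$ exactly when it is visible from $\mathrm{pa}(v)$.

If a block contains $v$ and is visible from $\mathrm{fa}(v)$, then $v$ is the head of its boundary. There are no bad blocks, so it is a single star with head $v$. There is at most one such star.

If a block contained $v$ and were visible from $\mathrm{pa}(v)$, then $v$ would be interior. Cutting the block at $v$ would give at least two blocks that contain $v$ and are visible from $\mathrm{fa}(v)$, which is impossible.

By (3), $p(x_v\mid x_{\mathrm{pa}(v)})$ therefore equals $\pi(x_v)(1+\frac12\chi_S)$ if $v$ is the head of a star $S$ of the scaffold, and equals $\pi(x_v)$ otherwise. The product of these conditionals is $p$.

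*Mutual information.* Substitute (3) into $i(x)$. The terms from $\pi$ cancel because $n\ge2$. If a block omits a vertex $u$, its contributions for $A$ and $A\triangle\{u\}$ cancel. The only block containing every vertex is $\Gamma$, which is visible only from $\partial\Gamma$. Hence
$$i(x)=(-1)^{|\partial\Gamma|}\log(1+t\chi_\Gamma),\qquad t=2^{-m}.$$
Every nonempty product of distinct $\chi_S$ has mean zero under $\pi$, so $\mathbb E_p\chi_\Gamma=t$. Therefore
$$|I(p)|=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)>0.\qquad∎$$
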